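# Beyond Accurate Summaries: What Does It Cost to Certify Attention?

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed KV cache can be accurate on almost every query and still be unable to tell when it is wrong. We determine how much memory it needs in order to tell. A certified compressor either answers a future query or abstains. It must rarely answer incorrectly on any input, and it must often answer correctly on a given workload. For keys with i.i.d. sub-Gaussian blocks, Gaussian queries, and gap slope $c<1$, the optimal memory is given, with its leading constant, by the unbiased rate–distortion function of the keys. For $n$ Gaussian keys in dimension $d\gg\log^2 n$ and small failure probability, this is $nd\log\frac{1+c^2}{1-c^2}$ nats. On the same workload, one uncertified summary slot is already accurate. From unit slope upward, the cost rises to $\frac12nd\log\log n$. The lower bounds hold against every encoding, and an $\Omega(nd)$ bound persists for perturbations of arbitrary bounded caches. In this model, sparser attention is more expensive to certify.

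## 1 Introduction

A key–value (KV) cache is compressed before the queries that will read it are known. If a later query points at a discarded token, the output is wrong, and nothing in the compressed state need reveal the mistake. A serving system therefore wants a *certificate*: a test on the compressed state that either vouches for the output or calls for the full cache.

Yang and Li (2026) isolate what such a test must know. An evicted tail affects a later output through its log-partition and its conditional mean value. Their error bound for these quantities requires the evicted keys, and they pose the problem of controlling both from statistics gathered before eviction. They also show that unit log-rank slope of the sorted scores separates bounded from growing mass budgets.

We determine how large such statistics must be. The same slope $c$ governs the answer, in the opposite direction. For isotropic Gaussian keys and small failure probability, the leading terms are as follows.

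| Slope | Tokens covering a fixed mass (classical) | Memory to certify, in nats (this paper) |
|---|---|---|
| $c<1$ | $n^{1-c^2+o(1)}$ | $nd\log\frac{1+c^2}{1-c^2}$ |
| $c>1$ | $O_{\mathbb P}(1)$ | $\frac12\,nd\log\log n$ |

The upper bound exploits the gap between detection and dominance that underlies Yang and Li's planted-token model. For $c<1$, the largest ordinary logit is about $2c\log n$, while the log-partition is about $(1+c^2)\log n$. A single token can upset the output only by approaching the second level. Noisy copies of the keys expose such a token, provided that the noise is unbiased and does not close the gap.

The lower bound is the main difficulty. A certificate need not say *which* token is dangerous, and an encoder may mix all keys together. Bloom filters show that detecting an item can be much cheaper than identifying it. We prove that no joint encoding improves on the leading term of key-by-key coding.

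**Contributions.**

1. **The exact cost of a certificate.** Below unit slope, we find the optimal memory for every sub-Gaussian block law and every pair of soundness and usefulness levels (Theorem 3.4).
2. **A transition at unit slope.** For $c\ge1$ and bounded block densities, the cost has order $nd\log\log n$. Its constant tends to $1/2$ as the failure probability tends to zero (Theorem 3.6).
3. **A converse for arbitrary encodings.** Below a sharp memory threshold, a dominant token can be hidden from every test (Theorem 3.7). This also gives an $\Omega(nd)$ bound around arbitrary bounded caches (Corollary 3.8).
4. **A matching compressor.** Unbiased key codes and a vanishing fraction of sampled tokens attain the optimum below unit slope (Section 4).

## 2 Related Work

**KV-cache compression.** H2O (Zhang et al., 2023), SnapKV (Y. Li et al., 2024), and CertKV (Yang and Li, 2026) choose what to keep from observed queries. Haverbeck et al. (2026) obtain minimax rates for the average error under a query distribution. Haris and Onak (2025), Liberty et al. (2026), and Chen et al. (2026) prove worst-case space bounds for compressors that must always answer. Our compressors may abstain, and they need to answer only on a workload that, for $c<1$, is trivially compressible. Even so, the cost is linear in $nd$, and we obtain its exact constant.

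**Runtime certificates.** Calver (2026) and Wei et al. (2026) bound quantization error at run time and fall back when the bound is large. R. Li (2026) certifies sparse attention by scanning low-precision keys and then reading exact ones. Xie and Alanwar (2026) show that deterministic value-blind eviction cannot estimate its own error, and they propose a sampling-based certificate. Their guarantee assumes that no tail token receives a large weight from the query. Our results give the memory needed to check an assumption of this kind, for any randomized encoder.

**Similarity queries on compressed data.** The closest information-theoretic results concern separately compressed vectors. They give identification rates for similarity queries (Ingber et al., 2015) and the trade-off between storage and identification capacity (Tuncel, 2009). For sketches of whole sets, Goswami et al. (2017) study filters without false negatives, and Indyk and Wagner (2018) study worst-case nearest-neighbor reporting. Theorem 3.7 allows joint encoding, a one-bit decision, and two-sided error, and it is sharp at a positive rate per coordinate.

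**Tools.** The score scaling is that of Derrida's (1981) random energy model. For Gaussian sources, our rate function coincides with the one of Derpich et al. (2008). The compressor simulates a channel by rejection sampling (Harsha et al., 2010). The converse uses the truncated second-moment method of sparse detection (Butucea and Ingster, 2013). Its use of a set of means with small Gaussian width follows an idea from nonlinear large deviations (Chatterjee and Dembo, 2016; Eldan, 2018).

## 3 From Accurate Summaries to Certified Summaries

**Setup.** The cache, or the part of it to be evicted, has keys $x_1,\dots,x_n\in\mathbb R^d$ and values $V_1,\dots,V_n\in\mathbb R^d$ with $\|V_j\|\le1$. Write $L=\log n$ and $d=bm$, and split each vector $x$ into blocks $x^1,\dots,x^m\in\mathbb R^b$. For a query $z\in\mathbb R^d$, put $\sigma=c\sqrt{2L}$ and

$$
\ell_j=\frac{\sigma\langle x_j,z\rangle}{\sqrt m},\qquad
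\Lambda=\log\sum_je^{\ell_j},\qquad
A_j=e^{\ell_j-\Lambda},\qquad
O=\sum_jA_jV_j .
$$

Let $A_{(1)}=\max_jA_j$ and $\bar V=\frac1n\sum_jV_j$.

**The workload.** Fix a random vector $X\in\mathbb R^b$ with

$$
\mathbb EX=0,\qquad \mathbb E\|X\|^2=1,\qquad \mathbb Ee^{\langle u,X\rangle}\le e^{K\|u\|^2}\quad(u\in\mathbb R^b).
$$

All key blocks are independent copies of $X$. The query is an independent $\mathcal N(0,I_d)$ vector. The values are arbitrary and deterministic.

Throughout, $n\to\infty$ with $m/L^2\to\infty$ and $\log m=o(L)$. The law of $X$ and the numbers $b$, $c>0$, $\varepsilon\in(0,1)$, and $0<\delta<a<1$ are fixed. Gaussian logits at this scale have near-top gaps $\ell_{(1)}-\ell_{(j)}\approx c\log j$, so we call $c$ the *slope*.

**Definition 3.1 (Certified compressor).** An encoder and a decoder share a random seed, independent of the input. The encoder maps the cache to one of at most $e^B$ states, so it uses $B$ nats. Given the state and a query, the decoder abstains or returns a pair $(\widehat\Lambda,\widehat O)$. The pair is *correct* if $|\widehat\Lambda-\Lambda|\le\varepsilon$ and $\|\widehat O-O\|\le\varepsilon$. The compressor is

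- *$\delta$-sound* if, for every cache and query, it returns an incorrect pair with probability at most $\delta$;
- *$a$-useful* if, on the workload, it returns a correct pair with probability at least $a$.

Let $B_n$ be the infimum of $B$ over $\delta$-sound, $a$-useful compressors.

The state may come from eviction, merging, quantization, or a learned memory, and computation is unrestricted. An observation window of independent queries can be included in the seed.

### 3.1 Below unit slope, one slot is accurate

**Proposition 3.2 (Workload rows).** With probability tending to one, $\max_j\ell_j\le2cL+c\log L$. If $c\ge1$, the same bound holds for $\Lambda$. If $c<1$, then

$$
\Lambda=(1+c^2)L+o_{\mathbb P}(1),\qquad \|O-\bar V\|=o_{\mathbb P}(1).
$$

For $c<1$, one slot with value $\bar V$ and constant logit $(1+c^2)L$ is therefore correct with probability tending to one. It takes $O(d)$ nats. It cannot, however, recognize the queries on which it fails.

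### 3.2 A rate–distortion function gives the cost of certifying

**Definition 3.3 (Unbiased rate–distortion function).** For $v>0$,

$$
R(v)=\inf\bigl\{I(X;Y):\ \mathbb E[Y\mid X]=X,\ \ \mathbb E\|Y-X\|^2\le v\bigr\}.
$$

This function is positive, finite, and continuous (Appendix B.3).

**Theorem 3.4 (Exact cost of a certificate).** If $0<c<1$, then

$$
\lim_{n\to\infty}\frac{B_n}{nm}=\Bigl(1-\frac\delta a\Bigr)R(v_c),
\qquad v_c=\Bigl(\frac{1-c^2}{2c}\Bigr)^2 .
$$

The same limit holds if only $\Lambda$ is requested. It also holds if only $O$ is requested, provided that $\|V_j-\bar V\|\ge3\varepsilon$ for every $j$.

The distortion $v_c$ has a simple meaning. Key noise of variance $v$ raises the largest ordinary logit to about $2c\sqrt{1+v}\,L$. This level meets the log-partition exactly at $v=v_c$. The factor $1-\delta/a$ arises because a random fraction $\delta/a$ of the keys may be ignored.

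**Corollary 3.5 (Closed forms).** Let $0<c<1$.

1. If $X\sim\mathcal N(0,1)$, then $R(v_c)=\log\frac{1+c^2}{1-c^2}$.
2. If $X$ is Gaussian with covariance eigenvalues $\lambda_i>0$, then
$$R(v_c)=\min\Bigl\{\tfrac12\sum_i\log(1+\lambda_i/v_i):\ v_i>0,\ \sum_iv_i=v_c\Bigr\}.$$
3. If $X$ is a uniform sign, then $R(v_c)=\log2-h_2\bigl(\frac{(1-c)^2}{2+2c^2}\bigr)$, where $h_2$ is the binary entropy in nats.

In case 1, the slopes $0.5$, $0.8$, and $0.95$ give $0.74$, $2.19$, and $4.29$ bits per coordinate. In case 2, every direction receives a positive rate. Ordinary rate–distortion coding, by contrast, may discard weak directions entirely.

### 3.3 Sparse rows cost more

**Theorem 3.6 (At and above unit slope).** If $c\ge1$ and $X$ has a bounded density, then

$$
1-\frac\delta a-o(1)\ \le\ \frac{B_n}{\frac12nd\log\log n}\ \le\ 1+o(1).
$$

Here the largest ordinary logit already matches the log-partition to leading order. No fixed number of bits per coordinate separates it from a dominant one.

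### 3.4 A small state cannot rule out a dominant token

Both lower bounds follow from one result. Let $x_1,\dots,x_n$ be i.i.d., and let $w_j=w(x_j)\in\mathbb R^d$ for some function $w$. Consider two laws for the query.

- Under $\mathbb P_0$, the query $z\sim\mathcal N(0,I_d)$ is independent of the keys.
- Under $\mathbb P_1$, an index $J$ is drawn uniformly and $z=w_J+\xi$. Here $\xi$ is a standard Gaussian vector conditioned on $|\langle w_J,\xi\rangle|\le1$.

The keys have the same law in both cases.

**Theorem 3.7 (Hidden-token theorem).** Let $d/L^2\to\infty$, and fix $C\ge1$ and $\zeta>0$. Assume the following.

- **(H1)** For all $u$, $\mathbb Ee^{\langle u,w_1\rangle}\le e^{CL\|u\|^2/d}$. Moreover, $\mathbb P(L\le\|w_1\|^2\le CL)=1-o(1/n)$.
- **(H2)** There are a set $\mathcal T$ with $\mathbb P(w_1\in\mathcal T)\to1$ and numbers $\Delta\ge(\log L)^2$ and $\rho\ge d/C$ such that $(1+\zeta)(\|w\|^2-2L)\le\Delta$ for $w\in\mathcal T$, and
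$$\mathbb P\bigl(w_1\in\mathcal T,\ \|w_1-y\|\le\sqrt\Delta+1\bigr)\le e^{-\rho}\quad\text{for every }y\in\mathbb R^d .$$

Then, uniformly over maps $M=M(x_1,\dots,x_n)$ with at most $e^B$ values and tests $T(M,z)\in[0,1]$,

$$
\mathbb E_1T\ \ge\ \Bigl(1-\frac B{n\rho}\Bigr)\mathbb E_0T-o(1).
$$

The proof conditions on the state and assigns to each $w$ a center $y_w$, which plays the role of a codeword even if the encoder has none. The relevant centers are covered by $e^{O(L^2)}$ unit balls, so a short state leaves many $w$ far from all of them. A truncated second moment shows that queries planted at these $w$ look like ordinary queries.

**Corollary 3.8 (Perturbations of arbitrary caches).** Fix $c>0$ and $\Gamma\ge1$. Shift the workload keys and query by deterministic vectors $\bar x_j$ and $\bar z$ satisfying

$$
\|\bar x_j\|^2\le\Gamma m,\qquad \|\bar z\|^2\le\Gamma m,\qquad \sigma|\langle\bar x_j,\bar z\rangle|/\sqrt m\le\Gamma L .
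$$

Then $B_n=\Omega(nd)$, even if the compressor knows the shifts.

The random part can be any fixed small fraction of the keys and query. Structure in the cache therefore does not remove the linear cost.

## 4 An Optimal Compressor from Unbiased Key Codes

### 4.1 Storing a noisy key

**Lemma 4.1 (Rejection sampling).** Let $Q$ be a public law, and let $W\ll Q$ be known to the encoder. Suppose that $W(S)\ge\frac12$ and $dW/dQ\le e^\rho$ on $S$, where $\rho\ge0$. Using $\rho+O(\log L)$ nats, the encoder can store either a failure symbol or a point $Y\in S$. Failure has probability at most $n^{-2}$, and $\mathbb P(Y\in E)\le2W(E)$ for every measurable $E$.

Let $c<1$. Fix $0<v_1<v_2<v_c$ and $r>R(v_1)$. Choose an unbiased channel $X\mapsto Y$ with distortion at most $v_1$ and $I(X;Y)<r$. Let $W_x$ apply this channel independently to the blocks of $x$, and let $Q=\operatorname{Law}(Y)^{\otimes m}$.

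Call a key $x$ *ordinary* if $W_x\ll Q$, the law $W_x$ has mean $x$ and mean squared error at most $v_2m$, and

$$
S_x=\bigl\{y:\ \|y\|^2\le(1+v_2)m,\ \ dW_x/dQ(y)\le e^{mr}\bigr\}
$$

has $W_x$-probability at least $\frac12$. Lemma 4.1 stores a noisy copy of an ordinary key in $mr+o(m)$ nats.

For any other key with $\|x\|^2\le(1+v_1)m$, use the channel $\mathcal N\bigl(x,\frac{v_2-v_1}{2b}I_d\bigr)$ and the public law $\mathcal N(0,I_d)$. For large $m$, the ball $\|y\|^2\le(1+v_2)m$ has channel probability at least $\frac12$, and the density ratio on it is $e^{O(m)}$. Such a key costs $O(m)$ nats, and its channel also has mean squared error at most $v_2m$.

### 4.2 Sampling the tail and checking for heavy tokens

Fix $\delta'\in[0,1)$. Since $v_2<v_c$, we can choose $\eta>0$ with $2c\sqrt{1+v_2}+3\eta<1+c^2$.

**Encoder.**

1. Skip a uniformly random set of $\lfloor\delta'n\rfloor$ keys. Store a noisy copy $Y_j$ of every other key, with a flag naming its channel.
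2. Sample $k=\lceil n/L^2\rceil$ indices uniformly from $[n]$, with replacement. Store their keys and values within Euclidean distance $1/n$.
3. Abort if some $\|x_j\|^2>(1+v_1)m$, if more than $\theta_nn$ keys are not ordinary, or if a rejection sampler fails. The sequence $\theta_n\to0$ is fixed in Appendix C.2.

**Decoder.**

1. Abstain if the encoder aborted or if $\max_i\|z^i\|^2>\sqrt{L\log m}$.
2. Compute $(\widehat\Lambda,\widehat O)$ from the sample, giving each sampled token multiplicity $n/k$.
3. Return this pair if every noisy logit $\widetilde\ell_j=\sigma\langle Y_j,z\rangle/\sqrt m$ is at most $\widehat\Lambda-2\eta L$. Otherwise abstain.

**Proposition 4.2.** This compressor uses at most $(1-\delta')nmr+o(nm)$ nats. It is $(\delta'+o(1))$-sound and $(1-o(1))$-useful.

The answer itself is computed from $o(nd)$ nats. The whole leading term pays for the check.

## 5 Discussion

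### 5.1 What the cost of certifying changes

Average accuracy and certified accuracy differ by a factor of order $n$ in memory, even on diffuse rows. No constant number of bounded-precision summaries per head can supply the guarantee that Yang and Li ask for on these workloads. Neither can $o(n)$ retained tokens at bounded precision. Below unit slope, the optimal remedy is to keep a coarse, unbiased trace of all but a $\delta/a$ fraction of the keys. Almost all values can still be evicted.

### 5.2 Open problems

The results are asymptotic and concern one head. The exact constant assumes block-independent keys, Gaussian queries, and $d\gg\log^2n$. The regime $d\asymp\log n$ is open, as is the exact dependence on $\delta/a$ when $c\ge1$.

Our encoder takes time exponential in $d$, and its soundness covers queries chosen independently of the seed. The lower bounds do not cover a decoder that reads selected tokens from an offloaded cache before deciding. The trade-off between resident memory and such reads remains to be determined.

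## 6 Conclusion

For diffuse random attention, the memory needed to certify future queries is set by the unbiased rate–distortion function of the keys. The allowed distortion is set by the distance from the largest ordinary logit to the log-partition. That distance closes at unit slope, so the rows that are easiest to truncate after the query arrives are the most expensive to certify from a state built in advance.

# Appendix

## A Appendix Roadmap

Appendix B proves the row estimates, the hidden-token theorem, and the lower bounds. Appendix C proves the upper bounds.

All maps are measurable, and "whp" means with probability tending to one. Constants may depend on the fixed parameters. We use four standard facts.

- **(F1) Donsker–Varadhan.** $\int g\,d\pi\le\mathrm{KL}(\pi\|\mu)+\log\int e^g\,d\mu$.
- **(F2) Change of measure.** $\pi(H)\log\frac1{\mu(H)}\le\mathrm{KL}(\pi\|\mu)+\log2$.
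- **(F3) Tensorization.** If independent variables are conditioned on an event $E$, the KL divergences of their new marginals from the old ones sum to at most $\log\frac1{\mathbb P(E)}$.
- **(F4) Sudakov minoration.** If $y_1,\dots,y_N$ have pairwise distances at least $1$ and $g$ is standard Gaussian, then $\sqrt{\log N}\le C_0\,\mathbb E\max_i\langle g,y_i\rangle$ for an absolute constant $C_0$.

## B Proofs of the Lower Bounds

### B.1 Workload rows

*Proof of Proposition 3.2.* Sub-Gaussianity gives $\log\mathbb Ee^{s\|X\|^2}=s+O(s^2)$ as $s\to0$. Integrate over $z$ first and use $L^2/m\to0$. For every fixed $t$, this gives

$$
\mathbb Ee^{t\ell_1}=\mathbb Ee^{t^2c^2L\|x_1\|^2/m}=(1+o(1))\,n^{t^2c^2}. \tag{1}
$$

The same computation for $x_1+x_2$ gives $\mathbb Ee^{\ell_1+\ell_2}=(1+o(1))n^{2c^2}$.

By (1) with $t=1/c$ and Markov's inequality, $\sum_je^{\ell_j/c}\le Ln^2$ whp. This bounds the maximum. For $c\ge1$ it also bounds $\Lambda$, because $e^{\Lambda/c}\le\sum_je^{\ell_j/c}$.

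Let $c<1$ and fix $\theta\in(2c^2,1+c^2)$. Put $Z=e^\Lambda$ and $Z'=\sum_je^{\ell_j}\mathbf 1\{\ell_j\le\theta L\}$. For a small fixed $t>0$,

$$
\mathbb E(Z-Z')\le n^{1-t\theta}\,\mathbb Ee^{(1+t)\ell_1}=o(n^{1+c^2}).
$$

Also,

$$
\mathbb EZ'^2\le n^{1+\theta}\mathbb Ee^{\ell_1}+n^2\mathbb Ee^{\ell_1+\ell_2}=(1+o(1))n^{2+2c^2}.
$$

Chebyshev's inequality for $Z'$ and Markov's for $Z-Z'$ give $Z/n^{1+c^2}\to1$ in probability. In particular, whp

$$
A_{(1)}\le n^{-(1-c)^2+o(1)}. \tag{2}
$$

Finally, the weights are exchangeable and $\sum_j(V_j-\bar V)=0$. Hence

$$
\mathbb E\|O-\bar V\|^2=(\mathbb EA_1^2-\mathbb EA_1A_2)\sum_j\|V_j-\bar V\|^2\le n\,\mathbb EA_1^2\le\mathbb EA_{(1)}\to0. \qquad\square
$$

### B.2 The hidden-token theorem

*Proof of Theorem 3.7.* We may assume $B\le n\rho$. Every estimate below is uniform in $M$ and $T$.

**Step 1: regular configurations.** For $S\subseteq[n]$ of size $k$, let $W_S$ have rows $w_j$, $j\in S$. By (H1), $\langle u',W_Su\rangle$ is sub-Gaussian with variance proxy $O(L/d)$ for all unit vectors $u,u'$. Take a union bound over $\frac14$-nets of sizes $9^d$ and $9^k$, over at most $(en/k)^k$ sets, and over $k$. Whp,

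$$
\|W_S\|_{\mathrm{op}}^2\le C_1\frac Ld\Bigl(d+k\log\frac{en}k\Bigr)\quad\text{for every nonempty }S .
$$

Call the keys *regular* if this bound holds, if $L\le\|w_j\|^2\le CL$ for all $j$, and if at most a fraction $\mathbb P(w_1\notin\mathcal T)^{1/2}$ of the $w_j$ lie outside $\mathcal T$. The keys are regular whp.

Fix regular keys and any $u$ with $\|u\|^2\le CL$. Let $t_k$ be the $k$th largest of the numbers $|\langle u,w_j\rangle|$. For the top $k$ indices $S$, we have $kt_k^2\le\|u\|^2\|W_S\|_{\mathrm{op}}^2$. Therefore

$$
t_k\le C_2\Bigl(\frac L{\sqrt k}+\frac L{\sqrt d}\sqrt{\log\frac{en}k}\Bigr).
$$

It follows that $t_k>L/8$ for at most a constant number $C_3$ of indices. We also have

$$
\frac1n\sum_{k:\,t_k\le L/8}(e^{2t_k}-1)=o(1).
$$

Indeed, the indices $k\le\sqrt n$ contribute at most $n^{-1/4}$. For the others, $e^{2t_k}\le e^{o(1)}(en/k)^\omega$ with $\omega=2C_2L/\sqrt d\to0$. The average of $(en/k)^\omega$ over $k\le n$ is at most $e^\omega/(1-\omega)$, which tends to one.

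**Step 2: conditioning on the state.** A *cell* is the event that the keys are regular and $M$ takes a given value. Cells of probability below $e^{-B}/n$ have total probability at most $1/n$. Fix any other cell $E$.

Let $\mu$ be the law of $w_J$ given $E$, and let $\mu_0$ be the law of $w_1$. By (F3) and convexity of KL,

$$
\mathrm{KL}(\mu\|\mu_0)\le(B+L)/n. \tag{3}
$$

Under $\mu$, we have $L\le\|w\|^2\le CL$ almost surely, and $\mu(\mathcal T)=1-o(1)$. Define

$$
N_w=\{w':|\langle w,w'\rangle|>L/8\}.
$$

The bounds of Step 1 hold for every configuration in $E$. Averaging them gives, uniformly over $\|w\|^2\le CL$,

$$
\mu(N_w)\le\frac{C_3}n,\qquad
\int_{N_w^c}\bigl(e^{2|\langle w,w'\rangle|}-1\bigr)\,d\mu(w')=o(1). \tag{4}
$$

**Step 3: there are few centers.** Let $\mathcal M$ be the set of means of probability laws $\pi$ with $\mathrm{KL}(\pi\|\mu)\le CL$. By (F1) and Jensen's inequality, a standard Gaussian $g$ satisfies

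$$
\mathbb E\sup_{y\in\mathcal M}\langle g,y\rangle\le CL+\mathbb E\log\int e^{\langle g,w\rangle}d\mu(w)\le\tfrac32CL .
$$

By (F4), $\mathcal M$ is covered by $e^{O(L^2)}=e^{o(\rho)}$ closed unit balls. By (H2), the set

$$
H=\{w\in\mathcal T:\operatorname{dist}(w,\mathcal M)\le\sqrt\Delta\}
$$

has $\mu_0(H)\le e^{-(1-o(1))\rho}$. Put $G=\mathcal T\setminus H$. Then (F2) and (3) give

$$
\mu(G)\ge1-\frac B{n\rho}-o(1). \tag{5}
$$

**Step 4: choosing a center.** For $w\in G$ with $\|w\|^2\le CL$ and $\mu(N_w)>0$, define

$$
\phi_w(y)=\tfrac12\|y\|^2+\log\int_{N_w}e^{\langle w-y,w'\rangle}\,d\mu(w').
$$

This function is strictly convex and coercive. Its unique minimizer $y_w$ is measurable in $w$.

Let $\pi_w$ be the probability law proportional to $e^{\langle w-y_w,w'\rangle}\mathbf 1_{N_w}(w')\,d\mu(w')$. Stationarity says that $y_w$ is the mean of $\pi_w$. Writing $D_w=\|w-y_w\|$, we obtain

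$$
\phi_w(y_w)=\tfrac12\|y_w\|^2+\langle w-y_w,y_w\rangle-\mathrm{KL}(\pi_w\|\mu)
=\tfrac12\bigl(\|w\|^2-D_w^2\bigr)-\mathrm{KL}(\pi_w\|\mu).
$$

Set $s_w=1+D_w\sqrt{\log L}$. We claim that, for large $n$,

$$
\phi_w(y_w)+s_w\le-2\log L. \tag{6}
$$

If $\mathrm{KL}(\pi_w\|\mu)>CL$, the left side is at most $-CL/2+1+\frac12\log L$, which suffices.

Otherwise $y_w\in\mathcal M$, so $D_w^2>\Delta$. Since $\pi_w$ is supported on $N_w$, (4) gives $\mathrm{KL}(\pi_w\|\mu)\ge L-\log C_3$. Also $\|w\|^2-2L\le D_w^2/(1+\zeta)$ by (H2). The left side of (6) is therefore at most

$$
-\frac{\zeta}{2(1+\zeta)}D_w^2+D_w\sqrt{\log L}+O(1).
$$

Since $D_w\ge\log L$, this proves (6). When $\mu(N_w)=0$, put $y_w=w$ and $s_w=1$.

**Step 5: a truncated second moment.** Let $\gamma=\mathcal N(0,I_d)$. Under $\mathbb P_1$ and given $w_J=w$, the density of $z$ with respect to $\gamma$ is

$$
h_w(z)=p_w^{-1}e^{\langle w,z\rangle-\|w\|^2/2}\,\mathbf 1\{|\langle w,z-w\rangle|\le1\},
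$$

where

$$
p_w=\mathbb P(|\langle w,g\rangle|\le1)=\frac{2+o(1)}{\sqrt{2\pi}\,\|w\|}.
$$

Define

$$
\widetilde h_w(z)=h_w(z)\,\mathbf 1\{\langle y_w,z-w\rangle\le s_w\},\qquad
\Psi=\int_G\widetilde h_w\,d\mu(w).
$$

The conditioned noise $\xi$ is centered and has covariance at most $I_d$. It also satisfies $\langle y_w,\xi\rangle\le1+\langle y_w-w,\xi\rangle$. By Chebyshev's inequality, $\int\widetilde h_w\,d\gamma\ge1-1/\log L$. Thus

$$
\int\Psi\,d\gamma=\mu(G)-o(1). \tag{7}
$$

*Near pairs.* For $w'\in N_w$, drop the indicators in $h_w$ and $h_{w'}$, and bound the truncation indicator by $e^{s_w-\langle y_w,z-w\rangle}$. Gaussian integration gives

$$
\int\widetilde h_wh_{w'}\,d\gamma\le O(L)\exp\bigl(s_w+\tfrac12\|y_w\|^2+\langle w-y_w,w'\rangle\bigr).
$$

By (6), the integral of this bound over $N_w$ with respect to $\mu$ is $O(1/L)$.

*Far pairs.* For $w'\notin N_w$, let $\vartheta$ be the cosine of the angle between $w$ and $w'$. Then $|\vartheta|\le|\langle w,w'\rangle|/L\le\frac18$. Completing the square gives

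$$
\int h_wh_{w'}\,d\gamma=\frac{e^{\langle w,w'\rangle}}{p_wp_{w'}}\,
\mathbb P\bigl(|\langle w,w'+g\rangle|\le1,\ |\langle w',w+g\rangle|\le1\bigr).
$$

The event places $(\langle w,g\rangle,\langle w',g\rangle)$ in a square of area $4$. The density of this pair is at most $(2\pi\|w\|\|w'\|\sqrt{1-\vartheta^2})^{-1}$. Since $(1-\vartheta^2)^{-1/2}\le e^{|\vartheta|}$,

$$
\int h_wh_{w'}\,d\gamma\le(1+o(1))\,e^{2|\langle w,w'\rangle|}.
$$

Combining the two cases with (4) gives $\int\Psi^2d\gamma\le\mu(G)^2+o(1)$. Together with (7), this shows that $\|\Psi-\mu(G)\|_{L^2(\gamma)}=o(1)$.

**Step 6: conclusion.** On $E$, the test is a function of $z$ alone. Given $E$, the query has law $\gamma$ under $\mathbb P_0$ and density at least $\Psi$ under $\mathbb P_1$. Hence

$$
\mathbb E_1[T\mid E]\ge\int T\Psi\,d\gamma\ge\mu(G)\,\mathbb E_0[T\mid E]-o(1).
$$

Apply (5) and sum over the retained cells. Each has the same probability under both laws, and their total probability is $1-o(1)$. $\square$

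### B.3 The rate function and its dual

Additive Gaussian noise shows that $R(v)<\infty$. Mixing channels preserves unbiasedness, and mutual information is convex in the channel. Thus $R$ is convex, and hence continuous, on $(0,\infty)$.

A feasible $Y$ has $\mathbb E\langle X,Y\rangle=1$ and $\mathbb E\|Y\|^2\le1+v$. Apply (F1) to the law of $X$ given $Y$, with the test function $x\mapsto\langle x,Y\rangle/(2K(1+v))$. Averaging over $Y$ gives $R(v)\ge1/(4K(1+v))>0$.

*Proof of Corollary 3.5.* For Gaussian $X$, work in an eigenbasis and put $v_i=\mathbb E(Y_i-X_i)^2$. By unbiasedness, the best linear estimate of $X_i$ from $Y_i$ has squared error $\lambda_iv_i/(\lambda_i+v_i)$. Independence and the Gaussian maximum-entropy bound give

$$
I(X;Y)\ge\sum_iI(X_i;Y_i)\ge\tfrac12\sum_i\log(1+\lambda_i/v_i).
$$

Independent Gaussian noise attains equality. This proves parts 1 and 2.

For signs, $I(X;Y)=\mathbb E\,\psi(\mathbb E[X\mid Y]^2)$, where

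$$
\psi(t)=\log2-h_2\Bigl(\frac{1-\sqrt t}2\Bigr)=\sum_{k\ge1}\frac{t^k}{2k(2k-1)}
$$

is convex and increasing. Cauchy–Schwarz gives $\mathbb E\bigl[\mathbb E[X\mid Y]^2\bigr]\ge1/(1+v)$, so $R(v)\ge\psi(1/(1+v))$. Equality holds if we flip $X$ with probability $\frac12(1-(1+v)^{-1/2})$ and scale by $\sqrt{1+v}$. Finally, $\sqrt{1+v_c}=(1+c^2)/(2c)$. $\square$

The next lemma finds a feature of the key that correlates with the key more strongly than any low-rate description can reproduce. We will plant queries along this feature.

**Lemma B.1 (Dual witness).** Let $0<r<R(v)$. There are a finitely valued $f:\mathbb R^b\to\mathbb R^b$ and $0\le\alpha<(1+v)^{-1/2}$ such that $\mathbb Ef(X)=0$, $\mathbb E\langle f(X),X\rangle=1$, and

$$
\mathbb E\langle f(X),Y\rangle\le\alpha\quad\text{whenever }I(X;Y)\le r\text{ and }\mathbb E\|Y\|^2\le1 .
$$

*Proof.* In the space of square-integrable $\mathbb R^b$-valued functions of $X$, let

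$$
\mathcal C=\{\mathbb E[Y\mid X]:\ I(X;Y)\le r,\ \mathbb E\|Y\|^2\le1+v\}.
$$

This set is convex and bounded, and it contains $0$.

We first show that $X$ is not in its closure. Suppose that $\mathbb E[Y\mid X]\in\mathcal C$ is within distance $\eta$ of $X$. Put $U=X-\mathbb E[Y\mid X]+\sqrt\eta\,g$, with $g\sim\mathcal N(0,I_b)$ independent. Then $Y+U$ is unbiased and has distortion at most $v+O(\sqrt\eta)$. Since $Y$ and $U$ are independent given $X$,

$$
I(X;Y+U)\le I(X;Y)+I(X;U)\le r+\eta/2 .
$$

If $\eta$ could be arbitrarily small, continuity would give $R(v)\le r$, a contradiction.

By the separation theorem, some square-integrable $f$ satisfies

$$
\mathbb E\langle f(X),X\rangle>\sup\bigl\{\mathbb E\langle f(X),Y\rangle:\ I(X;Y)\le r,\ \mathbb E\|Y\|^2\le1+v\bigr\}\ge0 .
$$

Because $\mathcal C$ is bounded, the strict inequality survives approximation of $f$ by a finitely valued function. Centering $f$ leaves the left side unchanged. It does not increase the supremum, since $Y-\mathbb EY$ is feasible whenever $Y$ is. Normalize the left side to one and rescale $Y$. $\square$

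Put $F(x)=m^{-1/2}(f(x^1),\dots,f(x^m))$. Call $x$ *typical* if the empirical law of $f(x^1),\dots,f(x^m)$ is within $m^{-1/4}$ of the law of $f(X)$ in total variation. This is a property of $F(x)$, and a workload key has it whp.

**Lemma B.2 (Cap bound).** Fix $\alpha'>\alpha$. For large $m$ and every unit vector $u\in\mathbb R^d$,

$$
\mathbb P\bigl(x\text{ is typical},\ \langle F(x),u\rangle\ge\alpha'\bigr)\le e^{-mr}.
$$

*Proof.* Suppose that the event has larger probability, and condition on it. Draw $i$ uniformly from $[m]$, and put $U=f(x^i)$ and $Y=\sqrt m\,u^i$. Then $\mathbb E\|Y\|^2=1$ and $\mathbb E\langle U,Y\rangle\ge\alpha'$. By (F3), $I(U;i)\le r$.

The law of $U$ is within $m^{-1/4}$ of that of $f(X)$. Using a maximal coupling, generate from $U$ alone a copy of $X$ such that $f(X)=U$ except with probability $m^{-1/4}$. Data processing gives $I(X;Y)\le r$. Cauchy–Schwarz gives

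$$
\mathbb E\langle f(X),Y\rangle\ge\alpha'-2\|f\|_\infty m^{-1/8}>\alpha,
$$

which contradicts Lemma B.1. $\square$

### B.4 From hidden tokens to memory bounds

We use one reduction three times. Suppose that $w$ satisfies (H1) and (H2), and that a set $\mathcal A$ of answers has two properties:

- under $\mathbb P_0$, whp every correct answer lies in $\mathcal A$;
- under $\mathbb P_1$, whp no correct answer lies in $\mathcal A$.

Let $T$ indicate that the decoder returns an answer in $\mathcal A$. Usefulness gives $\mathbb E_0T\ge a-o(1)$. The inputs under $\mathbb P_1$ are independent of the seed, so soundness gives $\mathbb E_1T\le\delta+o(1)$. Apply Theorem 3.7 for each seed and average. This yields

$$
B_n\ge\bigl(1-\delta/a-o(1)\bigr)\,n\rho. \tag{8}
$$

*Lower bound in Theorem 3.4.* Fix $0<r<R(v_c)$, and take $f$ and $\alpha$ from Lemma B.1. Choose constants $\alpha'>\alpha$ and $t$ with

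$$
\sqrt{1+v_c}=\frac{1+c^2}{2c}<t<\frac1{\alpha'} .
$$

Let $w(x)=t\sqrt{2L}\,F(x)$ and $\kappa=t^2\mathbb E\|f(X)\|^2$. By Cauchy–Schwarz, $\kappa\ge t^2>1$. Since $f$ is bounded and centered, Hoeffding's inequality gives (H1).

Let $\mathcal T$ be the image of the typical keys under $w$. On this set, $\|w\|^2=2\kappa L+o(L)$. Choose $\zeta>0$ with $1-2\zeta(\kappa-1)>(t\alpha')^2$, and put $\Delta=2(1+2\zeta)(\kappa-1)L$. The norm condition in (H2) then holds for large $n$.

If $w\in\mathcal T$ and $\|w-y\|\le\sqrt\Delta+1$, then

$$
2\langle w,y\rangle-\|y\|^2=\|w\|^2-\|w-y\|^2\ge2L\bigl(1-2\zeta(\kappa-1)\bigr)-o(L)>2L(t\alpha')^2 . \tag{9}
$$

In particular $\langle w,y\rangle>0$. The left side of (9) is at most $\langle w,y/\|y\|\rangle^2$, so $\langle F(x),y/\|y\|\rangle\ge\alpha'$. Lemma B.2 now gives (H2) with $\rho=mr$.

Under $\mathbb P_1$, the planted logit is

$$
\ell_J=2ctL\cdot\frac1m\sum_i\langle x_J^i,f(x_J^i)\rangle+\frac{\sigma\langle x_J,\xi\rangle}{\sqrt m}=2ctL+o_{\mathbb P}(L).
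$$

Here we used the law of large numbers and the fact that $\xi$ is centered with covariance at most $I_d$. Recall that $2ct>1+c^2$ and $\Lambda\ge\ell_J$. By Proposition 3.2, the set $\mathcal A=\{\widehat\Lambda\le(1+c^2)L+2\}$ has both required properties. Apply (8) and let $r\uparrow R(v_c)$.

Suppose now that only $O$ is requested. Since $\|w_J\|^2=O(L)$, the law of $\xi$ is at most $O(\sqrt L)$ times the standard Gaussian law. For $j\ne J$, Cauchy–Schwarz and sub-Gaussianity give

$$
\mathbb E_1[e^{\ell_j}\mid J,x_J]\le O(\sqrt L)\,\mathbb E_{x_j}\exp\Bigl(\frac{\sigma\langle x_j,w_J\rangle}{\sqrt m}+\frac{c^2L\|x_j\|^2}m\Bigr)=O(\sqrt L)\,n^{c^2}.
$$

Thus $A_J\to1$ and $\|O-V_J\|\to0$ in $\mathbb P_1$-probability. Since $\|V_J-\bar V\|\ge3\varepsilon$, we may use $\mathcal A=\{\|\widehat O-\bar V\|\le3\varepsilon/2\}$. $\square$

*Lower bound in Theorem 3.6.* Let $w(x)=\beta x/\sqrt m$ with $\beta^2=2L+(\log L)^2$. Sub-Gaussianity and Bernstein's inequality give (H1).

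The variance of $\|w\|^2$ is $O(L^2/m)=o(1)$. We can therefore take

$$
\mathcal T=\bigl\{w:\bigl|\|w\|^2-\beta^2\bigr|\le1\bigr\},\qquad \zeta=1,\qquad \Delta=3(\log L)^2 .
$$

The density of a key is at most $e^{O(d)}$, and a ball of radius $s\sqrt m$ in $\mathbb R^d$ has volume at most $(O(s))^d$. Taking $s=(\sqrt\Delta+1)/\beta$ gives (H2) with $\rho=(\frac12-o(1))\,d\log L$.

Under $\mathbb P_1$, whp

$$
\ell_J=\frac\sigma\beta\langle w_J,z\rangle\ge\frac\sigma\beta(\beta^2-2)=2cL+\Bigl(\frac c2-o(1)\Bigr)(\log L)^2 .
$$

By Proposition 3.2, (8) applies with $\mathcal A=\{\widehat\Lambda\le2cL+c\log L+1\}$. $\square$

*Proof of Corollary 3.8.* Let $x_j$ and $z$ denote the random parts. Each shifted logit is the sum of the unshifted logit, a deterministic term of size at most $\Gamma L$, and two cross terms. Under $\mathbb P_0$, the cross terms are sub-Gaussian with variance proxy $O(L)$. A union bound and Proposition 3.2 give $\Lambda\le\Gamma'L$ whp, for a constant $\Gamma'$.

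Take $w(x)=t\sqrt{2L}\,x/\sqrt m$, where $t>1$ and $2ct>\Gamma+\Gamma'+1$. Then (H1) holds. Under $\mathbb P_1$, the cross terms of token $J$ are $O_{\mathbb P}(\sqrt L)$, so its logit exceeds $(\Gamma'+1)L$ whp.

For (H2), let $\mathcal T=\{w:|\|w\|^2-2t^2L|\le1\}$ and $\Delta=2(1+2\zeta)(t^2-1)L$, with $\zeta$ small. As in (9), each ball in (H2) meets $\mathcal T$ inside a half-space $\langle w,u\rangle\ge\sqrt L$ with $\|u\|=1$. By sub-Gaussianity, this half-space has probability $e^{-\Omega(d)}$. Apply (8) with $\mathcal A=\{\widehat\Lambda\le\Gamma'L+1\}$. $\square$

## C Guarantees Behind the Compressor

### C.1 Rejection sampling

*Proof of Lemma 4.1.* The seed supplies $\lceil4Le^\rho\rceil$ independent samples from $Q$. Accept a sample $y$ with probability $\mathbf 1_S(y)\,e^{-\rho}\,dW/dQ(y)$, and store the index of the first accepted sample. Each trial succeeds with probability at least $e^{-\rho}/2$, so all trials fail with probability at most $e^{-2L}$. An accepted sample has law $W(\cdot\mid S)\le2W$. $\square$

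### C.2 Below unit slope

*Proof of Proposition 4.2.* Apply the law of large numbers to the blockwise information density, squared output norm, and conditional squared error. Together with Markov's inequality, this shows that a workload key fails to be ordinary with some probability $q_n\to0$. Take $\theta_n=\sqrt{q_n}$. On the workload, at most $\theta_nn$ keys are then not ordinary, whp.

**Memory.** The skipped and sampled indices come from the seed. Ordinary keys cost at most $(1-\delta')nmr+o(nm)$ nats. The other keys and the flags cost $o(nm)$. The sample costs $O(kdL)=o(nm)$.

**Soundness.** Fix a cache and a query that pass the deterministic checks. Rounding changes each sampled logit and value by $o(1)$, uniformly. Let $\widehat Z$ and $\widehat N$ be the unrounded sample estimates of $Z=e^\Lambda$ and $ZO$. Both are unbiased, and

$$
\max\bigl\{\mathbb E(\widehat Z/Z-1)^2,\ \mathbb E\|\widehat N/Z-O\|^2\bigr\}\le\frac nk\sum_jA_j^2\le L^2A_{(1)} . \tag{10}
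$$

If $A_{(1)}\le n^{-\eta}$, then (10) shows that the computed pair is correct with probability $1-o(1)$.

Otherwise, fix $j$ with $\ell_j>\Lambda-\eta L$. This key is skipped with probability at most $\delta'$. By Markov's inequality, $\widehat\Lambda\le\Lambda+\log L+o(1)$ except with probability $1/L$. Outside these two events, the decoder answers only if $\widetilde\ell_j-\ell_j\le-\eta L/2$.

Under either channel, the blocks of $Y_j-x_j$ are independent and centered. The channel variance of $\widetilde\ell_j-\ell_j$ is therefore at most

$$
\frac{\sigma^2}m\max_i\|z^i\|^2\cdot v_2m=o(L^2).
$$

Chebyshev's inequality and Lemma 4.1 bound the probability of this deviation by $o(1)$. The total error probability is at most $\delta'+o(1)$, uniformly over inputs.

**Usefulness.** On the workload, whp the encoder does not abort and the query passes its check. Since $\eta<(1-c)^2$, Proposition 3.2, (2), and (10) show that whp the pair is correct, and that $\widehat\Lambda=(1+c^2)L+o_{\mathbb P}(1)$.

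The query is independent of the stored vectors, which satisfy $\|Y_j\|^2\le(1+v_2)m$. Given these vectors, each $\widetilde\ell_j$ is a centered Gaussian with variance at most $\sigma^2(1+v_2)$. A union bound gives, whp,

$$
\max_j\widetilde\ell_j\le\bigl(2c\sqrt{1+v_2}+\eta/2\bigr)L<\widehat\Lambda-2\eta L .
$$

So the decoder answers. $\square$

*Upper bound in Theorem 3.4.* Choose $a<a'<1$ and $0\le\delta'<\delta/a'$. Run the compressor with probability $a'$, and abstain otherwise. For large $n$, the result is $\delta$-sound and $a$-useful. Hence

$$
\limsup_{n\to\infty}\frac{B_n}{nm}\le(1-\delta')\,r .
$$

Let $r\downarrow R(v_1)$, $v_1\uparrow v_c$, $\delta'\uparrow\delta/a'$, and $a'\downarrow a$. Continuity of $R$ completes the proof. $\square$

### C.3 At and above unit slope

*Upper bound in Theorem 3.6.* Abstain if some $\|x_j\|^2>2m$ or if $\|z\|^2>2d$. Put $\tau^2=1/(L\log L)$. Apply Lemma 4.1 to every key, with

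$$
W=\mathcal N(x_j,\tau^2I_d),\qquad Q=\mathcal N(0,I_d),\qquad S=\{y:\|y\|^2\le3m\}.
$$

For large $n$ we have $W(S)\ge\frac12$, and the density ratio on $S$ is at most $\tau^{-d}e^{3m/2}$. Each key therefore costs $(\frac12+o(1))\,d\log L$ nats. Store each value within distance $\varepsilon/2$, using $O(d)$ nats. Abstain if a sampler fails. Otherwise, compute attention on the stored vectors.

Under $W$, the logit error $e_j=\widetilde\ell_j-\ell_j$ is a centered Gaussian with variance $O(1/\log L)$. On the event that all samplers succeed, put

$$
\Theta=\sum_jA_j\,|e^{e_j}-1|,
$$

and put $\Theta=0$ otherwise. By Lemma 4.1, $\mathbb E\Theta=o(1)$ uniformly over inputs that pass the checks.

When $\Theta<1$, the log-partition changes by at most $-\log(1-\Theta)$. The attention weights change by at most $2\Theta$ in $\ell_1$, so the output error is at most $2\Theta+\varepsilon/2$. Markov's inequality shows that the compressor is $o(1)$-sound. On the workload it abstains with probability $o(1)$, so it is also $(1-o(1))$-useful. $\square$
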